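\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\renewcommand{\phi}{\varphi}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\caE}{\mathcal E}
\newcommand{\caD}{\mathcal D}
\newcommand{\caF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\textup{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The optimal Poincar\'e constant for Markov random fields in high dimension, beyond disagreement percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nearest-neighbor Markov random fields on $\Zd$ with spins in a standard Borel space, specified for every boundary condition. Let $p$ be the largest total variation distance between two conditional laws of one spin. If $2dp\le c<e$ and $d$ is large in terms of $c$, then the Gibbs measure is unique and satisfies the Poincar\'e inequality for the heat-bath dynamics with constant $1/(1-W(c))+o(1)$ as $d\to\infty$, where $W(c)e^{W(c)}=c$. For every $c$ this value is optimal, the extremal field being the hard-core gas. By comparison, disagreement percolation is subcritical only up to $2dp=1+o(1)$. In the same regime, we express the Poincar\'e constant of each field (uniform in volume and boundary condition) through nearest-neighbor covariances, up to an error $O(d^{-1/2})$.
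\end{abstract}

\section{Introduction}

A simple measure of dependence in a Markov random field is the largest total variation distance $p$ between the laws of one spin under two boundary conditions. Van den Berg and Maes \cite{vdbm} proved that the Gibbs measure is unique when $p$ is below the critical value $p_c$ of site percolation. Chazottes, Redig and V\"ollering \cite{crv} used their coupling to prove the Poincar\'e inequality for Ising spin systems on $\Zd$. Their main theorem requires the percolation cluster to have an exponential moment of a prescribed order, and their constant is governed by the square of this moment. In the rest of the subcritical regime they obtain a weak Poincar\'e inequality.

For finitely many spin values and a finite translation-invariant potential, the moment condition can be removed by classical arguments. Indeed $p<p_c$ gives strong mixing, hence the log-Sobolev inequality \cite{sz,mart}. Dobrushin's condition gives the explicit lower bound $1-2dp$ on the spectral gap \cite{wu}. Since $2d\,p_c\to1$ as $d\to\infty$ \cite{kesten}, both general criteria stop at $2dp=1+o(1)$.

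Much more is known for particular models. The zero-field Ising ferromagnet satisfies the log-Sobolev inequality up to its critical point \cite{bd}. The hard-core gas has a unique Gibbs measure and a spectral gap up to the threshold of the regular tree, which corresponds to $2dp=e+o(1)$ \cite{weitz,clv,cfyz}. The same constant $e$ appears for repulsive continuous gases \cite{mp}. Colorings and antiferromagnetic Potts models of large degree are treated in \cite{boban}. The general result closest to ours is that of Chen and Liu \cite{cl}. They obtain a spectral gap for finite spin systems on graphs of large degree and girth at least five, assuming a bound on marginals and a local spectral contraction.

In this paper we determine, in high dimension, the best Poincar\'e inequality that follows from the value of $p$ alone. Let $W(c)$ be the positive solution of $We^W=c$. We prove that the infimum of the spectral gap of the heat-bath dynamics, over all nearest-neighbor Markov random fields with $2dp\le c$, converges to
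\[
\max\{1-W(c),\,0\}
\]
as $d\to\infty$ (Theorems \ref{main} and \ref{opt}). The spin space is any standard Borel space. Translation invariance is not needed, and hard constraints are allowed as long as the conditional laws are specified for every boundary condition. The interaction is not assumed to be repulsive or monotone.

For large $d$, this replaces the moment condition of \cite{crv} by a range of $p$ which is asymptotically $e$ times the whole subcritical regime, and it gives the sharp constant throughout that range. We also identify the gap of each individual field with $2dp\le c<e$, taken uniformly over volumes and boundary conditions. Up to $O(d^{-1/2})$, it is one minus the largest norm of the nearest-neighbor covariance operator.

The results are asymptotic. We do not compute how large $d$ must be, and we claim nothing new in low dimension. Optimality refers to the class of fields with a given $p$; for the zero-field ferromagnet, for instance, $p$ is a crude parameter.

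The main new ingredient is a sharp $L^q$ inequality between a spin and its neighbors (Proposition \ref{star}). A bound on $p$ forces the interaction to be repulsive on average, since an attraction shared by many neighbors could be amplified by a suitable boundary condition. This is why the hard-core gas is extremal.

To exploit this inequality we expand the square of the generator, following the Bochner method \cite{bcdp,kko,gobel}. Grouping the terms by stars and using the Hoeffding decomposition on each star is the approach of \cite{cl}. Applying the Poincar\'e inequality to the derivatives of an eigenfunction, to show that it correlates with a linear function, is an idea used by Klartag for log-concave measures \cite{klartag}. An exponent tuned to the activity was used for the hard-core model in \cite{sssy}.

Sections \ref{setting} and \ref{ineqs} contain the definitions and preliminary estimates. The $L^q$ inequality is proved in Section \ref{secstar} and the main theorem in Section \ref{secmain}. Section \ref{secopt} shows that the constant is optimal.

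\section{Setting}\label{setting}

\subsection{Configurations}

Let $S$ be a standard Borel space and $\Omega=S^{\Zd}$, $d\ge2$. We write $X_x$ for the spin at $x$, $X_V$ for the spins in $V$, and $x\sim y$ for nearest neighbors. We will often use that $\Zd$ is bipartite and that two distinct sites have at most two common neighbors.

A family of probability measures has \emph{diameter at most $p$} if $\sup_B|\mu(B)-\nu(B)|\le p$ for any two of its members. The same is then true for the family of their mixtures.

\subsection{Markov random fields}

By a Markov random field we mean a nearest-neighbor specification. For every finite $\La\subset\Zd$ and every $\xi\in\Omega$, it gives a probability measure $\Pr_\La^\xi$ on $S^\La$ which is a measurable function of the spins of $\xi$ on the exterior boundary of $\La$. Configurations are extended by $\xi$ outside $\La$. We require that, under $\Pr_\La^\xi$ and for $V\subset\La$, the conditional law of $X_V$ given the other spins be $\Pr_V^X$. A Gibbs measure is a probability measure on $\Omega$ with this property for all finite $V$.

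The field has \emph{disagreement probability at most $p$} if, for every site $x$, the family $\{\Pr_{\{x\}}^\xi:\xi\in\Omega\}$ has diameter at most $p$. This is the parameter of \cite{vdbm}. We always assume $0<p<1$.

If no two sites of $V$ are neighbors, then $\Pr_V^\xi$ is a product measure, because the conditional law of each spin does not depend on the others.

\subsection{Glauber dynamics}

Unless stated otherwise we work under a fixed $\Pr_\La^\xi$, and all sites belong to $\La$. Expectation, inner product and $L^2$ norm are denoted $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $E_V$ be the conditional expectation given the spins outside $V$, and put
\[
E_x=E_{\{x\}},\qquad Q_x=I-E_x,\qquad H=\sum_xQ_x .
\]
The $Q_x$ are orthogonal projections, and $Q_x$, $Q_y$ commute unless $x\sim y$. The heat-bath dynamics resamples each spin at rate one. Its semigroup is $S_t=e^{-tH}$ and its Dirichlet form is
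\[
\caE(f,f)=\langle f,Hf\rangle=\sum_x\|Q_xf\|^2 .
\]
The last expression also defines $\caE$ for a Gibbs measure.

\subsection{Maximal correlation}

The maximal correlation of two random variables $Y$ and $Z$ is the best constant $\rho$ in $\|\E(g|Z)\|\le\rho\|g\|$, for centered $g=g(Y)$. It is symmetric in $Y$ and $Z$. The following lemma is standard, see \cite{cohen}.

\begin{lemma}\label{contr}
Suppose that the conditional laws of $Z$ given $Y$ have diameter at most $p$.
\begin{enumerate}
\item[(a)] For centered $g=g(Y)$ we have $\E|\E(g|Z)|\le p\,\E|g|$.
\item[(b)] The maximal correlation is at most $\sqrt p$. It is at most $p$ if the conditional laws of $Y$ given $Z$ also have diameter at most $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signed measure $\E(g;Z\in\cdot)$ is $\frac12\E|g|$ times the difference of two mixtures of conditional laws. This gives (a).

The operator $Rg=\E(\E(g|Z)|Y)$ on functions of $Y$ is self-adjoint and nonnegative, and it multiplies oscillations by at most $p$. For bounded centered $g$ we get $\|R^kg\|=O(p^k)$, so the spectral measure of $g$ is carried by $[0,p]$. Hence $\|\E(g|Z)\|^2=\langle g,Rg\rangle\le p\|g\|^2$, and we conclude by density. Under the two-sided assumption, $p$ is replaced by $p^2$.
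\end{proof}

Conditioning on the spins outside $\{x,y\}$, we obtain for $x\neq y$
\begin{equation}\label{two}
\|E_xE_y-E_{\{x,y\}}\|\le p,\qquad\text{hence}\qquad \|Q_yE_xE_y\|\le p .
\end{equation}

The lemma also shows that \emph{the kernel of $H$ consists of the constants}. Indeed, suppose that $E_Vf=f=E_xf$ with $x\notin V$. Given the spins outside $V\cup\{x\}$, $f$ is both a function of $X_x$ and a function of $X_V$. Their maximal correlation is less than one, so $E_{V\cup\{x\}}f=f$. Induction on $V$ proves the claim.

\subsection{Stars}

\begin{definition}
Let $p\le1/2$ and $np\le e$. A \emph{star} consists of a center $s$ and leaves $t=(t_1,\dots,t_n)$, which are random variables with values in $S$ such that:
\begin{enumerate}
\item[(S1)] given $s$, the leaves are independent with laws $m_i^s$, and each family $\{m_i^s:s\in S\}$ has diameter at most $p$;
\item[(S2)] the conditional laws of $s$ given $t$ have diameter at most $p$.
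\end{enumerate}
We write $F$ for the law of $s$ and $m_i$ for the law of $t_i$.
\end{definition}

Let $\caF_x$ be generated by the spins other than those at $x$ and its neighbors. If $p\le1/2$ and $2dp\le e$, then given $\caF_x$ the spin at $x$ and its neighbors in $\La$ form a star. Deleting leaves, or conditioning on leaves, again gives a star. By Lemma \ref{contr}, $s$ has maximal correlation at most $\sqrt p$ with $t$, and at most $p$ with a single leaf. On a star we use $E_0,Q_0$ for the center and $E_i,Q_i$ for the leaves.

Given bounded functions $k_i\ge0$, reweight the star by $\prod_ik_i(t_i)$. If this weight has positive mean, the new law of $s$ is proportional to
\begin{equation}\label{tilt}
\prod_im_i^s(k_i)\,F(\dd s).
\end{equation}
We call it a \emph{tilt}. A tilt is a mixture of the laws in (S2), so \emph{the tilts have diameter at most $p$}.

\begin{lemma}\label{pair}
For $i\ne j$, the law of $(t_i,t_j)$ has a density with respect to $m_i\otimes m_j$ with values in $[(1-p)^2,(1-p)^{-2}]$.
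\end{lemma}

\begin{proof}
It suffices to compare the two measures on rectangles $B\times B'$ with $m_i(B)m_j(B')>0$. Put $\alpha(s)=m_i^s(B)$ and $\beta(s)=m_j^s(B')$. Any two tilts satisfy $\int\sqrt{\dd\nu\,\dd\nu'}\ge1-p$. Apply this to the tilts by $\alpha$ and $\beta$, and then to the tilts by $1$ and $\alpha\beta$. With the Cauchy--Schwarz inequality we get
\begin{align*}
(1-p)\sqrt{\E\alpha\,\E\beta}&\le\E\sqrt{\alpha\beta}\le\sqrt{\E(\alpha\beta)},\\
(1-p)\sqrt{\E(\alpha\beta)}&\le\E\sqrt{\alpha\beta}\le\sqrt{\E\alpha\,\E\beta}.
\end{align*}
By (S1), $\E(\alpha\beta)$ is the probability of the rectangle.
\end{proof}

\begin{lemma}\label{second}
In a star with two leaves, every $g=g(s)$ satisfies
\[
\|Q_1Q_2E_0g\|\le Cp^{3/2}\|g\|,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may take $g$ bounded and centered. Then $v=E_0g$ is a function of $(t_1,t_2)$ with $\|v\|\le\sqrt p\,\|g\|$. Let $m=m_1\otimes m_2$ and
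\[
k=v-m_1v-m_2v+mv,
\]
where $m_i$ integrates the variable $t_i$. Then $m_1k=m_2k=0$ and $\|Q_1Q_2v\|=\|Q_1Q_2k\|\le\|k\|$. By Lemma \ref{pair} and the identity $\E(vk)=\E(gk)$,
\begin{equation}\label{kk}
(1-p)^2\|k\|^2\le m(k^2)=m(vk)\le\|g\|\,\|\E(k|s)\|+Cp\,\|v\|\,\|k\| .
\end{equation}

Put $h(s,t_1)=m_2^s(k(t_1,\cdot))$. Since $m_1(h(s,\cdot))=0$, we have $\E(k|s)=(m_1^s-m_1)(h(s,\cdot))$. The measure $|m_1^s-m_1|$ has mass at most $2p$ and is bounded by $m_1^s+m_1$. Therefore
\[
\|\E(k|s)\|^2\le2p\Big(\int m_1(h^2)\,\dd F+\int m_1^s(h^2)\,\dd F\Big).
\]
The first integral is at most $p^2m(k^2)$, by Lemma \ref{contr} applied to $k(t_1,\cdot)$ for each fixed $t_1$. The second equals $\|\E(k|s,t_1)\|^2$. By Lemma \ref{contr} applied conditionally on $t_1$, it is at most $p^2\|k\|^2+\|\E(k|t_1)\|^2$. Finally $\|\E(k|t_1)\|\le Cp\|k\|$, by Lemma \ref{pair} and $m_2k=0$.

Hence $\|\E(k|s)\|\le Cp^{3/2}\|k\|$, and \eqref{kk} gives $\|k\|\le Cp^{3/2}\|g\|$.
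\end{proof}

\section{The Poincar\'e inequality and a covariance inequality}\label{ineqs}

\subsection{Poincar\'e inequality}

\begin{definition}
The \emph{uniform spectral gap} of a Markov random field is the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{poinc}
\gamma\Var(f)\le\caE(f,f)
\end{equation}
for all finite $\La$, all $\xi$ and all $f\in L^2(\Pr_\La^\xi)$. Its inverse is the \emph{Poincar\'e constant}.
\end{definition}

For spins $\pm1$ we have $\|Q_xf\|^2\le\frac14\|\nabla_xf\|^2$, where $\nabla_xf$ is the increment under a spin flip. So \eqref{poinc} implies the inequality of \cite{crv} with constant $1/(4\gamma)$.

Applying \eqref{poinc} in $\La\setminus\{y\}$ gives
\begin{equation}\label{cond}
\gamma\,\|f-\E(f|X_y)\|^2\le\sum_{z\ne y}\|Q_zf\|^2 .
\end{equation}

The passage to infinite volume uses the classical finite speed of propagation \cite{mart}. We give the proof because we allow general spins and hard constraints.

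\begin{proposition}\label{infinite}
If $p<1$ and $\gamma>0$, there is exactly one Gibbs measure, and it satisfies \eqref{poinc} for all square-integrable $f$.
\end{proposition}

\begin{proof}
Let $|f|\le1$ depend on the spins in a finite set $V$, and let $\La$ be a large cube containing $V$. Let $y\in\La$ be at distance $r\ge1$ from $V$.

Run two copies of the dynamics in $\La$ from configurations that differ only at $y$. Use the same clocks, and the same outcome whenever the neighbors agree. A discrepancy reaches $V$ by time $u$ only if the clocks ring in order along a path of $r$ steps from $y$. Hence $|Q_yS_uf|\le2(2du)^r/r!$. For $h=h(X_y)$ with $|h|\le1$, and $t=r/(4ed)$, we obtain
\[
|\Cov(f,h)|=\Big|\Cov(S_tf,h)+\int_0^t\langle Q_yS_uf,h\rangle\,\dd u\Big|
\le e^{-\gamma t}+2t\,2^{-r}=:\eps_r .
\]

Now let $\xi,\xi'$ differ at one exterior boundary site, whose only neighbor in $\La$ is $y$. The function $g(X_y)=\E(f|X_y)$, computed with the kernel of $\La\setminus\{y\}$, is the same for $\xi$ and $\xi'$. Let $\mu,\mu'$ be the two laws of $X_y$. The covariance bound gives $\mu|g-\mu g|\le\eps_r$, and likewise for $\mu'$. Since $\mu\wedge\mu'$ has mass at least $1-p$,
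\[
|\Pr_\La^\xi(f)-\Pr_\La^{\xi'}(f)|=|\mu g-\mu'g|\le\frac{2\eps_r}{1-p}.
\]

Summing over the boundary sites, the oscillation of $\xi\mapsto\Pr_\La^\xi(f)$ tends to zero along centered cubes, uniformly in $f$ for fixed $V$. By consistency, the finite-dimensional marginals converge in total variation. Their limits define a Gibbs measure, and there is no other. Under this measure $E_\La f\to\E f$ in $L^2$, first for bounded local $f$ and then for all $f\in L^2$. We conclude by letting $\La\uparrow\Zd$ in $\gamma\|f-E_\La f\|^2\le\caE(f,f)$.
\end{proof}

\subsection{Nearest-neighbor covariance inequality}

For a family $g=(g_x)_{x\in\La}$ of single-spin functions $g_x=g_x(X_x)$, put $\|g\|_q^q=\sum_x\E|g_x|^q$ and $\langle g,g'\rangle=\sum_x\langle g_x,g'_x\rangle$. Define the symmetric operator
\[
(Tg)_x=\sum_{y\sim x}\big(\E(g_y|X_x)-\E g_y\big).
\]

\begin{definition}
We denote by $\tau$ the smallest nonnegative number such that, for all $\La$, $\xi$ and $g$,
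\[
\sum_x\sum_{y\sim x}\Cov(g_x,g_y)\le\tau\sum_x\Var(g_x).
\]
\end{definition}

The left side is $\langle g,Tg\rangle$. It changes sign when $g$ changes sign on one sublattice, so $\tau=\sup_{\La,\xi}\|T\|_{2\to2}$. Lemma \ref{contr} gives $\tau\le2dp$.

\subsection{Examples}

For the Ising ferromagnet or antiferromagnet at inverse temperature $\beta$ and field $h\ge0$, one can take $p=e^{-2\beta h}(e^{4\beta d}-e^{-4\beta d})$, which is the parameter used in \cite{crv}.

The hard-core gas with activity $\lambda$ has spins $0$ and $1$. A site is occupied with conditional probability $\lambda/(1+\lambda)$ if all its neighbors are empty, and is empty otherwise. Here $p=\lambda/(1+\lambda)$.

The definition of $p$ compares boundary conditions two at a time, so the conditional laws need not have a common part. For proper colorings with $k>4d$ colors one can take $p=2d/(k-2d)$, although each color is forbidden by some boundary condition.

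\section{A moment inequality on stars}\label{secstar}

For a star and a family $\phi=(\phi_i)$ of functions $\phi_i=\phi_i(t_i)$, put
\[
A\phi(s)=\sum_{i=1}^n\big(m_i^s(\phi_i)-m_i(\phi_i)\big).
\]

\begin{proposition}\label{star}
Fix $w\in(0,1]$ and let $q=1+w$. As $p\to0$, uniformly over all stars and all $\phi$,
\[
\E|A\phi|^q\le p\,\big((w/e)^w+o(1)\big)\sum_i\E|\phi_i|^q .
\]
\end{proposition}

\begin{proof}
We view $\phi$ as a function on $n$ disjoint copies of $S$, with the measure $m=\sum_im_i$. In this proof, norms of $\phi$ refer to $m$ and norms of $A\phi$ refer to the measure $F/p$. We must show that $\|A\phi\|_q^q\le(w/e)^w+o(1)$ when $\|\phi\|_q\le1$.

\medskip
\noindent{\bf Step 1} (Rough bounds).
From (S1) and Lemma \ref{contr}(a),
\begin{equation}\label{r1}
\|A\phi\|_\infty\le2e\|\phi\|_\infty,\qquad\|A\phi\|_1\le2\|\phi\|_1 .
\end{equation}
Let $\Phi=\sum_i(\phi_i-m_i(\phi_i))$, so that $A\phi=\E(\Phi|s)$. Conditional independence and Lemma \ref{contr}(b) give $\E\Phi^2\le p\,\E\Phi^2+\|\phi\|_2^2$. Lemma \ref{contr}(a) then gives
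\begin{equation}\label{r2}
\|A\phi\|_1\le\E|\Phi|\le2\|\phi\|_2 .
\end{equation}
Finally, by (S1),
\[
\E(A\phi)^2=\sum_i\Var\big(m_i^s(\phi_i)\big)+\sum_{i\ne j}\Cov(\phi_i,\phi_j).
\]
We bound the first sum by Lemma \ref{contr}(b) and the second by Lemma \ref{pair}. With an absolute constant $C$, this yields
\begin{equation}\label{r3}
\|A\phi\|_2^2\le p\|\phi\|_2^2+C\|\phi\|_1^2 .
\end{equation}

\medskip
\noindent{\bf Step 2} (Truncation).
Let $\|\phi\|_q\le1$ and $L>1$. We discard three parts of $\phi$.

The set $U=\{|\phi|>L\}$ has $m(U)\le1/L$. By \eqref{r3} and \eqref{r1}, the operator $A\one_U$ has norm at most $(p+C/L)^{1/2}$ on $L^2$ and at most $2$ on $L^1$. The Riesz--Thorin theorem gives $\|A(\phi\one_U)\|_q\le2(p+C/L)^{w/q}$.

The function $\phi'=\phi\one_{\{|\phi|<1/L\}}$ has $\|\phi'\|_2\le1$, because $q\le2$. By \eqref{r1} and \eqref{r2},
\[
\|A\phi'\|_q^q\le\|A\phi'\|_\infty^w\|A\phi'\|_1\le2(2e/L)^w .
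\]

The remaining set $B=\{1/L\le|\phi|\le L\}$ has $m(B)\le L^2$. At most $2L^2$ indices satisfy $m_i(B)>1/2$. Let $\phi''$ be the part of $\phi\one_B$ on these indices. Then $\|A\phi''\|_\infty\le4L^3p$ and $\|A\phi''\|_1\le2L^3$, so $\|A\phi''\|_q\to0$ as $p\to0$. We remove these indices from $B$.

All three contributions vanish when $p\to0$ and then $L\to\infty$. So we may fix $L$ and assume that $\phi$ is supported on a set $B$ with
\[
|\phi|\le L,\qquad m(B)\le L^2,\qquad m_i(B)\le\tfrac12\quad\text{for all }i .
\]
Put $\psi=A\phi$. By \eqref{r1}, $|\psi|\le2eL$ and $\E|\psi|\le2L^3p$.

\medskip
\noindent{\bf Step 3} (Exponential tilts).
Fix $M\ge1$, and let $b$ be supported on $B$ with $-1\le b\le M$. In this step the implied constants depend only on $L$ and $M$.

Put $\delta_i(s)=m_i^s(b_i)-m_i(b_i)$, which is $O(p)$. We have $1+m_i(b_i)\ge1/2$ and $\sum_i|m_i(b_i)|=O(1)$. Since $np\le e$,
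\[
\sum_i\log\frac{1+m_i^s(b_i)}{1+m_i(b_i)}
=\sum_i\Big(\delta_i+O\big(p^2+p\,|m_i(b_i)|\big)\Big)=Ab(s)+O(p).
\]
By \eqref{r1}, $Ab=O(1)$ and $\E|Ab|=O(p)$, so $\E e^{Ab}=1+O(p)$. Thus the tilt \eqref{tilt} with $k_i=1+b_i$ has density $(1+O(p))e^{Ab}$ with respect to $F$.

The tilts have diameter at most $p$. Hence, for two such functions $b,b'$ and any set $R$ with $F(R)\le Mp$,
\begin{equation}\label{key}
\int_Re^{Ab}\,\dd F\le\int_Re^{Ab'}\,\dd F+p+O(p^2).
\end{equation}

\medskip
\noindent{\bf Step 4} (Attraction is negligible).
Fix $\eps>0$. Let $b\ge0$ be supported on $B$ and bounded by a fixed constant. By \eqref{r1}, the set $R=\{Ab>\eps\}$ has $F(R)=O(p)$. For any fixed $K>0$, inequality \eqref{key} applied to $Kb$ and $0$ gives
\[
(e^{K\eps}-1)F(R)\le p+O(p^2).
\]
Letting $p\to0$ and then $K\to\infty$, we find
\begin{equation}\label{rep}
F(Ab>\eps)=o(p),
\end{equation}
uniformly in the star and in $b$.

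\medskip
\noindent{\bf Step 5} (The constant).
By Young's inequality, the two functions
\[
b^\pm=\big(|\phi|^q+1\pm q\,w^{-w/q}\phi\big)\one_B
\]
are nonnegative. Let $\phi_\pm$ be the positive and negative parts of $\phi$. Let $\Gamma$ be the set where $Ab^+$, $Ab^-$, $A\phi_+$ and $A\phi_-$ are all at most $\eps$. By \eqref{rep}, $F(\Gamma^c)=o(p)$.

Put $a=-A\one_B$. Since $A(|\phi|^q)\ge-m(|\phi|^q)\ge-1$, on $\Gamma$ we have $q\,w^{-w/q}|\psi|\le1+a+\eps$. Using $x\le e^{x-1}$, we obtain
\begin{equation}\label{point}
|\psi|^q\le w^w\Big(\frac{1+a+\eps}q\Big)^q\le(w/e)^w\,e^{a+\eps}\qquad\text{on }\Gamma .
\end{equation}

Let $R=\Gamma\cap\{|\psi|>3\eps\}$, so that $F(R)\le L^3p/\eps$. On $R$,
\[
A|\phi|=2\max\{A\phi_+,A\phi_-\}-|\psi|\le-\eps .
\]
Inequality \eqref{key} with $b=-\one_B$ and $b'=K|\phi|$ therefore gives
\[
\int_Re^a\,\dd F\le e^{-K\eps}F(R)+p+O(p^2).
\]
As $K$ is arbitrary, the left side is at most $p+o(p)$.

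We now split $\E|\psi|^q$ over $R$, $\{|\psi|\le3\eps\}$ and $\Gamma^c$, using \eqref{point} on $R$:
\[
\E|\psi|^q\le(w/e)^we^\eps\,p+(3\eps)^w\,2L^3p+o(p).
\]
Dividing by $p$, and letting $p\to0$ and then $\eps\to0$, completes the proof.
\end{proof}

\section{Poincar\'e inequality for $2dp<e$}\label{secmain}

\begin{theorem}\label{main}
Let $0<c<e$. There are constants $d_0$, $C$ and a sequence $\eps_d\to0$, depending only on $c$, with the following property. If $d\ge d_0$, every Markov random field on $\Zd$ with disagreement probability at most $c/(2d)$ satisfies
\[
\textup{(i)}\quad|\gamma-(1-\tau)|\le\frac C{\sqrt d},
\qquad\qquad
\textup{(ii)}\quad\gamma\ge1-W(c)-\eps_d>0 .
\]
Moreover, the field has a unique Gibbs measure $\Pr$, and for all $f\in L^2(\Pr)$,
\[
\Var(f)\le\frac1{1-W(c)-\eps_d}\ \caE(f,f).
\]
\end{theorem}

\begin{proof}
Put $p=c/(2d)$. Constants $C$ and terms $o(1)$ depend only on $c$, and $d$ is taken large. Steps 1 and 2 give a positive lower bound on $\gamma$. Steps 3 and 4 use this bound to prove (i). Step 5 bounds $\tau$.

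\medskip
\noindent{\bf Step 1} (An estimate on one star).
On a star let $N=\sum_{i\ge1}Q_i$. This is a sum of commuting projections, so its spectrum lies in $\{0,\dots,n\}$. The projection on the eigenvalue $1$ is
\[
\Pi_1v=\sum_i\big(\E(v|s,t_i)-\E(v|s)\big),
\]
and the terms of this sum are orthogonal. Let $\Pi$ be the projection on the eigenvalues at least $2$. We claim that every function $v$ of the leaves satisfies
\begin{equation}\label{local}
\|Q_0Nv\|\le(1+o(1))\sqrt{p/e}\;\|N^{1/2}v\|+C\sqrt p\;\|N^{1/2}\Pi v\| .
\end{equation}

Put $v_i=v-E_{\{0,i\}}v$. By \eqref{two}, $\|E_iv_i\|\le p\|v_i\|$. Since $Q_iv=Q_iv_i$ and $Q_0v_i=0$, it follows that
\[
(1-p^2)\sum_i\|v_i\|^2\le\|N^{1/2}v\|^2,\qquad
\|Q_0Q_iv\|=\|Q_0E_iv_i\|\le p\|v_i\| .
\]
Summing over $i$ and using $np\le e$, we get a rough bound, valid for every function of the leaves:
\begin{equation}\label{rough}
\|Q_0Nv\|\le C\sqrt p\;\|N^{1/2}v\| .
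\end{equation}

Next let $\phi_i=\E(v_i|t_i)$ and $\Phi=\sum_i\phi_i$. The $\phi_i$ are centered, so $N\Phi=\Phi-A\phi$ and $Q_0N\Phi=-Q_0A\phi$. Proposition \ref{star} with $w=1$, together with $\|\phi_i\|\le\|v_i\|$, gives
\[
\|Q_0N\Phi\|\le(1+o(1))\sqrt{p/e}\;\|N^{1/2}v\| .
\]

The function $v-v_i$ is independent of $t_i$ given $s$. So the $i$-th term of $\Pi_1(v-\Phi)$ is $Q_i\big(\E(v_i|s,t_i)-\phi_i\big)$. Its norm is at most $\sqrt p\,\|v_i\|$, by Lemma \ref{contr}(b) applied conditionally on $t_i$. As $\Pi\Phi=0$, we obtain
\[
\|N^{1/2}(v-\Phi)\|^2\le2p\,\|N^{1/2}v\|^2+\|N^{1/2}\Pi v\|^2 .
\]
Applying \eqref{rough} to $v-\Phi$ proves \eqref{local}.

\medskip
\noindent{\bf Step 2} (The square of the generator).
We return to $\Pr_\La^\xi$ and set
\[
N_x=\sum_{y\sim x}Q_y,\qquad\caD(f)=\sum_x\sum_{z\ne x}\|Q_zQ_xf\|^2 .
\]
For $z\ne x$ we have $\langle Q_xf,Q_zf\rangle=\|Q_zQ_xf\|^2+\langle Q_xf,Q_zE_xf\rangle$, and the last term vanishes unless $z\sim x$. Hence
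\begin{equation}\label{boch}
\|Hf\|^2=\caE(f,f)+\caD(f)+\sum_x\langle Q_xf,\,Q_xN_xE_xf\rangle .
\end{equation}

Apply \eqref{local} conditionally on $\caF_x$ to $v=E_xf=f-Q_xf$, and use $N\Pi\le N(N-1)$. After integration, Minkowski's inequality gives
\begin{align*}
\|Q_xN_xE_xf\|\le{}&(1+o(1))\sqrt{p/e}\;\|N_x^{1/2}f\|\\
&+C\sqrt p\,\Big(\|N_x^{1/2}Q_xf\|+\langle f,N_x(N_x-1)f\rangle^{1/2}\Big).
\end{align*}
The three terms are summed using
\begin{gather*}
\sum_x\|N_x^{1/2}f\|^2\le2d\,\caE(f,f),\qquad
\sum_x\|N_x^{1/2}Q_xf\|^2\le\caD(f),\\
\sum_x\langle f,N_x(N_x-1)f\rangle=\sum_x\sum_{\substack{y,z\sim x\\y\ne z}}\|Q_zQ_yf\|^2\le2\caD(f).
\end{gather*}
The last bound holds because two sites have at most two common neighbors. By the Cauchy--Schwarz inequality, the sum in \eqref{boch} is at most
\[
\big(\sqrt{c/e}+o(1)\big)\caE(f,f)+C\sqrt{p\,\caE(f,f)\,\caD(f)}
\]
in absolute value. With $\kappa=\frac12(1-\sqrt{c/e})$ and $d$ large, we conclude that
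\begin{equation}\label{boch2}
\|Hf\|^2\ge\kappa\,\caE(f,f)+(1-\sqrt p)\,\caD(f).
\end{equation}
In particular $H^2\ge\kappa H$. The kernel of $H$ consists of the constants, so $\gamma\ge\kappa$.

\medskip
\noindent{\bf Step 3} (Action on linear statistics).
For a family $g$ of single-spin functions, put
\[
G_y=\sum_{x\sim y}E_xg_x,\qquad\sigma_y^2=\sum_{x\sim y}\|g_x\|^2 .
\]
Note that $\sum_y\sigma_y^2\le2d\|g\|_2^2$. We first show that
\begin{equation}\label{G}
\Var(G_y)\le Cp\,\sigma_y^2,\qquad\sum_{z\ne y}\|Q_zQ_yG_y\|^2\le Cp^2\sigma_y^2 .
\end{equation}

The function $Q_zE_xg_x$ vanishes unless $z\sim x$, and then its norm is at most $p\|g_x\|$ by \eqref{two}. In $\caE(G_y,G_y)$, the site $z=y$ contributes at most $2dp^2\sigma_y^2$. Every other $z$ is adjacent to at most two neighbors of $y$, so these sites contribute at most $4dp^2\sigma_y^2$ in total. Since $\gamma\ge\kappa$, the first bound in \eqref{G} follows.

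For the second bound, suppose first that $z\sim y$. By parity, $G_y$ does not depend on $X_z$, so $Q_zQ_yG_y=-Q_zE_yE_z(G_y-\E G_y)$. By \eqref{two}, these sites contribute at most $2dp^2\Var(G_y)$. For the other $z\neq y$, the projections $Q_z$ and $Q_y$ commute, so only the common neighbors $x$ of $y$ and $z$ matter. Lemma \ref{second}, applied given the spins outside $\{x,y,z\}$, yields $\|Q_zQ_yE_xg_x\|^2\le Cp^3\|g_x\|^2$. These sites thus contribute at most $Cdp^3\sigma_y^2$, and \eqref{G} is proved.

Now define the family $Jf$ by $(Jf)_x=\E(f|X_x)-\E f$. We claim that
\begin{equation}\label{inter}
\|JH^2f-(I-T)JHf\|_2\le C\sqrt{p\,\caE(f,f)} .
\end{equation}
Put $u_y=Q_yf$ and $\bar u=JHf$. Since $\E(Q_zf|X_y)=0$ for $z\ne y$, we have $\bar u_y=\E(u_y|X_y)$. For a centered family $g$,
\begin{align*}
\langle JH^2f,g\rangle&=\Big\langle Hf,\sum_x(g_x-E_xg_x)\Big\rangle=\langle\bar u,g\rangle-\sum_y\langle u_y,G_y\rangle,\\
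\langle(I-T)\bar u,g\rangle&=\langle\bar u,g\rangle-\sum_y\langle\bar u_y,G_y\rangle .
\end{align*}
As $E_yu_y=0$,
\[
\langle u_y-\bar u_y,G_y\rangle=\langle u_y-\bar u_y,Q_yG_y\rangle-\langle E_y\bar u_y,G_y\rangle .
\]
The function $u_y-\bar u_y$ is orthogonal to all functions of $X_y$. By \eqref{cond} applied to $Q_yG_y$ and by \eqref{G}, the first term is at most $Cp\|u_y\|\sigma_y$ in absolute value. The function $E_y\bar u_y$ is centered and has norm at most $\sqrt p\,\|u_y\|$, so by \eqref{G} the second term obeys the same bound. Summing over $y$ proves \eqref{inter}.

\medskip
\noindent{\bf Step 4} (Proof of (i)).
For the upper bound on $\gamma$, take a centered family $g$ with $\|g\|_2=1$, and let $f=\sum_xg_x$. Then $Q_xf=g_x-E_xg_x$. Lemma \ref{contr}(b) gives $1-p\le\caE(f,f)\le1$ and $\|JHf-g\|_2\le p$. By \eqref{inter} and $\|T\|_{2\to2}\le c$,
\[
\gamma(1-p)\le\gamma\,\caE(f,f)\le\|Hf\|^2=\langle JH^2f,g\rangle\le1-\langle g,Tg\rangle+C\sqrt p .
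\]
Optimizing over $g$, $\La$ and $\xi$ gives $\gamma\le1-\tau+C\sqrt p$. (If no such $g$ exists, then $\tau=0$ and the bound is trivial.)

For the lower bound we may assume $\gamma<1$. Choose $\La$ and $\xi$ such that the bottom $\lambda$ of the spectrum of $H$ on centered functions satisfies $\lambda\le\min\{1,\gamma+\sqrt p\}$. Take unit vectors $f_k$ with $\|(H-\lambda)f_k\|\to0$. Then $\caE(f_k,f_k)\to\lambda$ and $\|Hf_k\|\to\lambda$. Along a subsequence, $\|JHf_k\|_2^2$ has a limit $\ell$.

We show that $\ell$ is not small. Applying \eqref{cond} to $Q_yf$ and summing over $y$ gives
\[
\caD(f)\ge\gamma\big(\caE(f,f)-\|JHf\|_2^2\big).
\]
Inserting this in \eqref{boch2} and letting $k\to\infty$, we obtain
\[
\lambda^2\ge\kappa\lambda+(1-\sqrt p)\,\gamma\,(\lambda-\ell).
\]
Since $\gamma\le1$ and $\kappa\le\lambda\le\gamma+\sqrt p$, it follows for large $d$ that
\[
\ell\ge\lambda\big(\kappa+(1-\sqrt p)\gamma-\lambda\big)\ge\lambda(\kappa-2\sqrt p)\ge\kappa^2/2 .
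\]

The operators $J$ and $H$ are bounded, so $JH^2f_k-\lambda JHf_k\to0$. By \eqref{inter},
\[
\limsup_k\big\|(1-\lambda)JHf_k-TJHf_k\big\|_2\le C\sqrt p .
\]
Hence $(1-\lambda-\tau)\sqrt\ell\le C\sqrt p$. This gives $\gamma\ge1-\tau-C\sqrt p$ and proves (i).

\medskip
\noindent{\bf Step 5} (Proof of (ii)).
Let $w=W(c)\in(0,1)$ and $q=1+w$. With the notation of Step 3, $G_x=\E\big(\sum_{y\sim x}g_y\,\big|\,X_x,\caF_x\big)$. Therefore $T=T_1+T_2$, where
\begin{align*}
(T_1g)_x&=\E\big(G_x-\E(G_x|\caF_x)\,\big|\,X_x\big),\\
(T_2g)_x&=\E\big(\E(G_x|\caF_x)-\E G_x\,\big|\,X_x\big).
\end{align*}

Given $\caF_x$, the variable $G_x-\E(G_x|\caF_x)$ is $A\phi$ for the star at $x$, with $\phi=(g_y)_{y\sim x}$. Jensen's inequality and Proposition \ref{star} give
\[
\|T_1\|_{q\to q}^q\le2dp\,\big((w/e)^w+o(1)\big)=w^q+o(1),
\]
because $2dp=c=we^w$.

By Lemma \ref{contr}(a), $\|T_2\|_{1\to1}\le2c$. By Lemma \ref{contr}(b) and \eqref{G}, $\|(T_2g)_x\|^2\le p\Var(G_x)\le Cp^2\sigma_x^2$, so $\|T_2\|_{2\to2}\le C\sqrt p$. The Riesz--Thorin theorem gives $\|T_2\|_{q\to q}=o(1)$.

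Thus $\|T\|_{q\to q}\le w+o(1)$. Since $T$ is symmetric, the same bound holds for the conjugate exponent, and by interpolation for the exponent $2$. We have shown that
\[
\tau\le W(c)+o(1).
\]
Together with (i), this proves (ii). The last assertion of the theorem follows from Proposition \ref{infinite}.
\end{proof}

\section{Optimality of the constant}\label{secopt}

\begin{theorem}\label{opt}
Let $c>0$, $d>c$ and $p=c/(2d)$. Let $\Pr$ be a translation-invariant Gibbs measure of the hard-core gas on $\Zd$ with activity $p/(1-p)$. Let $\gamma_d$ be the largest constant for which $\Pr$ satisfies \eqref{poinc} for all local $f$. Then
\[
\lim_{d\to\infty}\gamma_d=\max\{1-W(c),\,0\}.
\]
The infimum of $\gamma$, over all Markov random fields on $\Zd$ with disagreement probability at most $c/(2d)$, has the same limit.
\end{theorem}

\begin{proof}
A measure $\Pr$ as in the statement exists by compactness and averaging. By Proposition \ref{infinite}, the infimum in the statement is at most $\gamma_d$. In view of Theorem \ref{main}, it remains to bound $\gamma_d$ from above, and we may assume $\gamma_d>0$.

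Let $I_x$ be the indicator that all neighbors of $x$ are empty, and let $u=\E I_0$. For $y\sim x$, let $I_{y,x}$ be the indicator that all neighbors of $y$ other than $x$ are empty.

\medskip
\noindent{\bf Step 1} (A lower bound on $u$).
Given the even sublattice, the neighbors $y$ of the origin are occupied independently with probabilities $pI_y$. By Jensen's inequality,
\[
u=\E\,(1-p)^{\sum_{y\sim0}I_y}\ge(1-p)^{2du}\ge e^{-c'u},\qquad c'=\frac c{1-p}.
\]
Hence $c'u\ge W(c')\ge W(c)$, that is, $cu\ge(1-p)W(c)$.

\medskip
\noindent{\bf Step 2} (The staggered density).
For local $f$ we have $\caE(f,f)\le\Var(f)^{1/2}\|Hf\|$, so \eqref{poinc} implies $\gamma_d\,\caE(f,f)\le\|Hf\|^2$. We apply this to $f=\sum_{x\in\La}(-1)^{|x|_1}X_x$, where $\La$ is a cube.

Put $D_x=Q_xX_x=X_x-pI_x$. Then $\E D_x^2=p(1-p)u$, and $\E(D_xD_y)=0$ for distinct sites that are not neighbors. For $x\sim y$ we have $I_y=(1-X_x)I_{y,x}$, and therefore
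\[
\E(D_xD_y)=p\,\E(D_xX_xI_{y,x})=p^2(1-p)\,\E(I_xI_{y,x}).
\]
Dividing by $p(1-p)|\La|$ and letting $\La\uparrow\Zd$, we obtain
\begin{equation}\label{stag}
\gamma_d\,u\le u-\E(I_0Y),\qquad Y=p\sum_{y\sim0}I_{y,0}.
\end{equation}

\medskip
\noindent{\bf Step 3} (Concentration).
The function $Y$ depends on the $2d^2$ sites at distance two from the origin, and each of them changes it by at most $2p$. Thus $\caE(Y,Y)\le2d^2\,p\,(2p)^2=c^3/d$ and $\Var(Y)\le c^3/(d\gamma_d)$. Also $\E Y\ge cu$, because $I_{y,0}\ge I_y$. From \eqref{stag} and Step 1,
\[
\gamma_d\le1-cu+\frac{\Var(Y)^{1/2}}u\le1-(1-p)W(c)+\frac C{\sqrt{d\gamma_d}},
\]
where $C$ depends only on $c$. Every positive limit point of $(\gamma_d)$ is therefore at most $1-W(c)$.
\end{proof}

\begin{remark}
\textup{The constant is already optimal among the Ising models of \cite{crv}. Take the antiferromagnet, call minus spins occupied, and choose $h$ with $e^{-2\beta(h-2d)}=p/(1-p)$. Its disagreement probability is at most $p$. As $\beta\to\infty$, weak limit points of translation-invariant Gibbs measures are hard-core Gibbs measures, and both sides of \eqref{poinc} pass to the limit for local $f$.}
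\end{remark}

\begin{remark}
\textup{For $c\ge e$, Theorem \ref{opt} rules out a Poincar\'e constant that is bounded in $d$. The preprint \cite{crit} shows that, for fixed $c>e$ and large $d$, the hard-core gas has several Gibbs measures at every activity at least $c/(2d)$. With Proposition \ref{infinite}, that result gives $\gamma=0$ in this range. It is not used in the proofs above.}
\end{remark}

\end{document}
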